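# Regularity and a no-gap second order principle for analytic control-affine problems with generic linear prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real-analytic optimal control problems that are affine in a control ranging over a convex polytope, with a term $\alpha(t)u+\beta(t)x$ added to the integrand. We find one residual set of smooth pairs $(\alpha,\beta)$ that serves all such problems of given dimensions. For these pairs, every optimal control with a normal multiplier is smooth outside a closed countable set. On a smooth arc of a normal extremal, again outside a closed countable set, nonnegativity of the second variation on short arcs is necessary and sufficient for their optimality. No genericity, convexity or rank assumption is made on the analytic data.

Bibliography: 16 titles.

Agrachev and Gamkrelidze [1], following [2]–[4], obtained a hierarchy of second order conditions for singular extremals with a polyhedral control set. Two questions remain. The conditions say nothing where the control is discontinuous, so how large can the set of such times be? And where the control is smooth, does the second variation decide optimality? We answer both questions for the normal extremals of an arbitrary analytic problem, after a generic linear perturbation of the cost.

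For analytic systems with one input, Sussmann [5] proved that a reachable point can be reached by a control that is analytic on an open dense set. Countability of the exceptional set was proved for *generic vector fields*: with one input in [6], and with an even number of inputs in a ball in [7]. Those papers also bound the Cantor–Bendixson rank, which we do not. But perturbing the vector fields destroys the structure of a given system and removes singular arcs of higher order [8]. Sufficient conditions such as those of [9], [10] assume coercivity of the second variation after one Goh transformation.

Here the dynamics is not perturbed, the number of inputs is arbitrary, and singular arcs of all orders persist. The result is a counterpart for optimal control of the theorem on generic linear perturbations of semialgebraic programs in [11]. It does not cover the unperturbed problem, or trajectories having only abnormal multipliers.

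There are four sections. In §1 we define the residual set and reduce the Hamiltonian along an arbitrary perfect set of times. The theorems are stated in §2 and proved in §3 and §4. We use differentiation along accumulating times as in [6], [7], Singh's inversion algorithm [12], the Goh transformation [3] iterated in the manner of Dirac [13], an identity of Pohozaev type [14], and the packets of perturbations of [1].

## §1. Free prices, differentiation along perfect sets, and the Legendre reduction

We minimize $\int_0^aL\,dt$ with fixed end-points, where

$$\dot x=f=g(t,x)+G(t,x)u,\qquad x\in\mathbf R^n,\quad u\in U\subset\mathbf R^r,\tag{1.1}$$

$$L=g^0(t,x)+G^0(t,x)u+\alpha(t)u+\beta(t)x.\tag{1.2}$$

The functions $g,G,g^0,G^0$ are real-analytic on an open subset of $\mathbf R^{1+n}$, the set $U$ is a compact convex polytope, and controls are measurable. The row $\gamma=(\alpha,\beta)\in C^\infty(\mathbf R,\mathbf R^{r+n})$ is the row of *prices*. A control is *locally optimal* if it is a local minimum in the $L^1$ norm.

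Put $H=\psi f-L$ and $z=(x,\psi)$. An arrow denotes a Hamiltonian vector field. An *extremal* is a solution of $\dot z=\vec H$ whose control lies almost everywhere in the face $F(t)$ of $U$ on which $H$ is maximal. Thus all our extremals are normal. Along an extremal, $H$ agrees almost everywhere with a Lipschitz function, and $dH/dt=H_t$.

**Independence.** A *perfect set* $K\subset\mathbf R$ is a nonempty compact set without isolated points. Every uncountable closed subset of an interval contains one. A *portion* of $K$ is the closure of a nonempty intersection of $K$ with an open interval. We shall replace $K$ by a portion finitely many times without changing notation.

We write $D$ for the derivative along $K$, that is, the limit of difference quotients taken within $K$. It obeys the chain rule, and on smooth functions of $t$ it is the usual derivative.

A finite family $\xi$ of continuous functions on $K$ is *independent* if it maps no portion into an analytic submanifold of positive codimension. An infinite family is independent if its finite subfamilies are. Independence passes to portions and is preserved by analytic submersions. We need two more properties.

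**(I1)** If $\xi$ is independent, an analytic function that vanishes on $\xi(K)$ vanishes near $\xi(K)$. Otherwise one of its partial derivatives would vanish on $\xi(K)$ and have nonzero gradient at some point of this set. Applying this to minors, we see that an analytic matrix has constant rank near the image of some portion.

**(I2)** An independent family of $k$ functions is not an analytic function of fewer than $k$ continuous functions. To see this, take an analytic submanifold of least dimension containing the image of a portion under the latter functions. Its local coordinates are independent, so (I1) and the constant rank theorem apply.

Write $j^N\gamma=(t,\gamma,\dots,\gamma^{(N)})$. We call $\gamma$ *free* if $j^N\gamma$ is independent on every perfect set for every $N$. This notion does not refer to the data of the problem.

**Proposition 1.1.** *The free curves form a residual subset of $C^\infty(\mathbf R,\mathbf R^{r+n})$, with the topology of locally uniform convergence of all derivatives.*

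*Proof.* Suppose $\gamma$ is not free. Take the least $N\ge0$ for which a nonzero analytic function $\Phi$, defined on a box, vanishes on $j^N\gamma(K)$ for some perfect $K$. The family $j^{N-1}\gamma$ is independent (for $N=0$ it consists of $t$ alone). By (I1), the derivatives of $\Phi$ in the variables $\gamma^{(N)}$ cannot all vanish on $K$. Hence, on a portion, some $\gamma_i^{(N)}$ is an analytic function $\Psi$ of the other entries of $j^N\gamma$.

Fix a point $t$ of this portion and an integer $M\ge|t|$ such that $|\partial^\nu\Psi|\le M^{|\nu|+1}\nu!$ there for all $\nu$. Repeated differentiation along $K$ gives

$$|\gamma_i^{(k)}(t)|\le C_{k,N,M}\,(1+S_k(t))^k\qquad\text{for all }k>N,\tag{1.3}$$

where $S_k$ is the sum of the absolute values of the entries of $j^k\gamma$ other than $\gamma_i^{(k)}$.

For fixed $i,N,M$, the curves satisfying (1.3) at some $t\in[-M,M]$ form a closed set. We show that it has no interior. Add $\omega^{1/2-k}\cos\omega t$ to the $i$th component of any curve, with $k>N$. This perturbation tends to zero in $C^{k-1}$ as $\omega\to\infty$. If the perturbed curves satisfied (1.3) at points $t_\omega$, their $k$th derivatives at $t_\omega$ would be bounded, and then so would their $(k+1)$th derivatives. This is impossible, because $\sin\omega t_\omega$ and $\cos\omega t_\omega$ cannot both tend to zero. Since $k$ is arbitrary, the proposition follows. ∎

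**Proposition 1.2.** *Let $f_0,\dots,f_s$ be analytic vector fields on an open subset of $\mathbf R^d$, and let $z$ be a Lipschitz map of $K$ into this set. Suppose that every limit of difference quotients of $z$ at a point of $K$ has the form $f_0+\sum_{j\geq1} v_jf_j$. Suppose also that $h(z)=\gamma$ on $K$, where $h$ is analytic and $\gamma$ is a free curve with $s$ components. Then:*

(a) *On some portion there are $s$ analytic relations $\Theta_i(z,j^N\gamma)=0$ with invertible matrix $(f_j\Theta_i)_{i,j=1}^s$. Consequently $Dz$ exists there, and $v$ is an analytic function of $z$ and $j^{N+1}\gamma$.*

(b) *If an analytic function $\Phi(z)$ vanishes on $K$, then so do $f_0\Phi,\dots,f_s\Phi$.*

*Proof.* Call $(f_1\Theta,\dots,f_s\Theta)$ the row of $\Theta$. Suppose we have a set $I$ of indices and a list of analytic functions of $z$ and a jet of $\gamma_I$, which vanish on $K$ and have linearly independent rows. Initially both are empty.

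Take $i\notin I$, and suppose that $\gamma_i^{(k)}=\Psi(z,j^N\gamma_I)$ on $K$, as is the case for $k=0$. If the row of $\Psi$ is a combination of the listed rows at every point of $K$, then the coefficients can be taken analytic in the same variables. Differentiate all the relations along a sequence in $K$ and subtract. This eliminates $v$ and gives a formula of the same kind for $\gamma_i^{(k+1)}$.

This cannot go on indefinitely. Otherwise the independent family $(j^N\gamma_I,\gamma_i,\dots,\gamma_i^{(d)})$ would, for large $N$, be an analytic function of $(j^N\gamma_I,z)$, contrary to (I2). So at some stage the row of $\Psi$ is independent of the listed rows on a portion. We add $\Psi-\gamma_i^{(k)}$ to the list and $i$ to $I$. After $s$ steps we have (a).

If the row of $\Phi$ in (b) were nonzero somewhere on $K$, we could begin with $\Phi$ in the list and $I$ empty. We would obtain $s+1$ independent rows of length $s$. So the row vanishes on $K$, and differentiation of $\Phi(z)=0$ gives $f_0\Phi=0$. ∎

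**Localization.** From now on the prices are free. Fix an extremal and a perfect set $K\subset(0,a)$. Choose $t_0\in K$ at which the dimension of $F=F(t_0)$ is least. Near $t_0$ we have $F(t)\subset F$, with equality on $K$. If $F$ is a vertex, the control is constant near $t_0$. For the rest of this section let $\dim F>0$.

We restrict time to a neighborhood of $t_0$ and the controls to $F$. We take affine coordinates on $F$ and discard a term of $L$ that depends only on $t$. The remaining prices are still free. We may therefore assume that $U=F$ has interior points in $\mathbf R^r$, and that

$$H_u=\psi G-G^0-\alpha=0\quad\text{on }K.$$

By Nagano's theorem [15], through $(t_0,x(t_0))$ there passes an analytic submanifold whose tangent spaces are spanned by the Lie algebra generated by $\partial_t+g$ and the columns of $G$. The trajectory stays on it for $t$ near $t_0$. We restrict the problem to this submanifold, restrict $\psi$ to its time slices, and again call its coordinates $(t,x)$. Now the Lie algebra has full rank, and the term $\beta x$ has become $\beta\,\iota(t,x)$, where $\iota$ is analytic and $\iota_x$ is injective.

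**Proposition 1.3.** *On a portion of $K$ we have $Dz=\vec H(t,z,\bar u)$, where $\bar u$ is an analytic function of $z$ and a jet of $\gamma$. The value $\bar u(t)$ is the limit of the mean values of $u$ between $t$ and $t'$, as $t'\to t$ in $K$. The functions*

$$t,\quad z,\quad \beta^{(j)},\quad D^j\bar u\qquad(j\ge0)$$

*are independent. A solution of $\dot\chi=-\chi f_x$ that satisfies $\chi G=0$ on a portion is zero.*

*Proof.* For the first two assertions apply Proposition 1.2(a) with state $(t,z,\beta)$, inputs $(u,\dot\beta)$ and $h=(\psi G-G^0,\beta)$.

Next include $\beta^{(j)}$ and $D^j\bar u$, $j\le N$, in the state, and take the next derivatives as inputs. Consider the analytic fields that preserve the ideal of analytic functions vanishing on a given portion. They form a Lie algebra and a module over the analytic functions. By Proposition 1.2(b) they include the drift and the input fields.

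Taking brackets, we obtain the coordinate fields of the variables $\beta^{(j)}$ and $D^j\bar u$. We then obtain the Hamiltonian fields of the components of $\iota$, which span all the $\partial_{\psi_i}$. Modulo these fields we obtain $\partial_t+g$ and the columns of $G$. So all coordinate fields preserve the ideal, and no analytic hypersurface contains the image of the portion.

Finally, adjoin $\chi$ to the state $(t,z,\beta)$. By Proposition 1.2(b), $\chi$ annihilates the Lie ideal generated by the columns of $G$. This ideal spans the $x$-directions. ∎

There are finitely many affine subspaces spanned by unions of faces of $U$. Passing to a portion, we arrange that

$$\bar u(t),\ t\in K,\ \text{ lies in no proper affine subspace spanned by faces of }U.\tag{1.4}$$

In particular, $\bar u(t)$ is an interior point of $U$.

**The Legendre reduction.** A *system of level $k$* has canonical coordinates $\zeta_k$, an input $w_k\in\mathbf R^{r_k}$ and a Hamiltonian

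$$H_k=E_k(\zeta_k,\pi_k)+\bigl(P_k(\zeta_k,\pi_k)-e_k\bigr)w_k,$$

with $E_k$ and $P_k$ analytic. The row $e_k$ is, up to sign, the $(k-1)$th derivative of $r_k$ of the components of $\alpha$. The list $\pi_k$ consists of all entries of the jets of $\gamma$ other than $e_k,\dot e_k,\dots$. Each function involves only finitely many of them, and $\dot\pi_k$ is expressed through $\pi_k$ and $e_k$.

On $K$, the variables $\zeta_k$ and $w_k$ are to be analytic functions of $z$ and a jet of $\gamma$ such that

$$D\zeta_k=\vec H_k,\qquad P_k=e_k,\qquad \zeta_k,\pi_k,w_k,Dw_k,\dots\ \text{ are independent}.\tag{1.5}$$

By Proposition 1.3 the given problem is a system of level 1. Here $e_1=\alpha$, and the input $w_1=u$ takes the value $\bar u$ on $K$.

Suppose that $r_k>0$ and that the Poisson brackets of the components of $P_k$ vanish on $K$. We construct a system of level $k+1$, omitting the index $k$.

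By (I1) these brackets vanish identically. The family $(P,\pi)=(e,\pi)$ is independent because $\gamma$ is free. Hence, by (I1) and the constant rank theorem, $P_\zeta$ has full rank on a portion. By the Carathéodory–Jacobi–Lie theorem, commuting functions with independent differentials can be completed to local canonical coordinates. We obtain coordinates $(\xi,P,\zeta_{k+1})$, analytic in $\zeta$ and $\pi$, in which $P$ is the momentum conjugate to $\xi$.

Take $\varphi=P-e$ as the new momentum. After this time-dependent canonical transformation the Hamiltonian is

$$\varphi(w+R)+E^0(\xi,\zeta_{k+1},\pi,e)+\dot e\,\xi,$$

with $R$ and $E^0$ analytic and not involving $\dot e$. On $K$ we have $\varphi=0$, and therefore

$$E^0_\xi+\dot e=0,\qquad D\xi=w+R.\tag{1.6}$$

The arguments of $E^0$ are independent on $K$. So, after passing to a portion, the symmetric matrix $E^0_{\xi\xi}$ has constant rank in a full neighborhood. Split the components as $\xi=(\xi',\xi'')$, and accordingly $e=(e',e'')$, so that $E^0_{\xi'\xi'}$ is invertible and has this rank. Either part may be empty.

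Solve $E^0_{\xi'}+\dot e'=0$ in the form $\xi'=X$. The Hessian in $\xi''$ of the critical value of $E^0+\dot e'\xi'$ is a Schur complement of $E^0_{\xi\xi}$, and so it is zero. The critical value thus has the form $E_{k+1}+P_{k+1}\xi''$. Put

$$y=\xi'-X,\qquad w_{k+1}=\xi'',\qquad e_{k+1}=-\dot e''.$$

By Taylor's formula the Hamiltonian becomes

$$\varphi(w+R)-\tfrac12Q[y,y]+H_{k+1},$$

where $Q=Q_k$ is a nondegenerate quadratic form with analytic coefficients. We call it the *$k$th Legendre form*. An empty form counts as positive definite.

By (1.6), $y=0$ on $K$ and the first two relations of (1.5) hold at level $k+1$. To check independence, start from the independent family $\xi,e,\zeta_{k+1},\pi,D^jw$. Differentiating the second relation of (1.6), we replace the $D^jw$ by the $D^{j+1}\xi$. Differentiating $\dot e'=-E^0_{\xi'}$, we then replace the $D^j\xi'$ by the $e'^{(j+1)}$. Both substitutions are triangular, with diagonal blocks equal to the identity and to $-E^0_{\xi'\xi'}$ respectively. This proves (1.5) at level $k+1$.

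Each step lowers the dimension of $\zeta_k$. We stop after $m\ge0$ steps, as soon as one of the following holds on a portion.

- **Positive type:** $Q_1,\dots,Q_m$ are positive definite and $r_{m+1}=0$.
- **Type I:** $Q_1,\dots,Q_{m-1}$ are positive definite and $Q_m$ takes a negative value.
- **Type II:** $Q_1,\dots,Q_m$ are positive definite and the matrix of Poisson brackets of $P_{m+1}$ is nonzero.

We now substitute the actual prices and write $\zeta=\zeta_{m+1}$, $E=E_{m+1}$, $\Pi=P_{m+1}-e_{m+1}$. We denote by $\vec\Pi$ the matrix whose columns are the Hamiltonian fields of the components of $\Pi$.

**Proposition 1.4.** *Near the points $(t,z(t))$, for $t$ in a portion of $K$, there are smooth time-dependent canonical coordinates in which the Hamiltonian is*

$$\sum_{k=1}^m\Bigl\{\varphi_k(w_k+R_k)-\tfrac12Q_k[y_k,y_k]\Bigr\}+E(t,\zeta)+\Pi(t,\zeta)w_{m+1}\tag{1.7}$$

*and has one of the three types. Here $w_1=u$, $w_{k+1}=\xi_k''$ and $y_k=\xi_k'-X_k$. The functions $R_k,Q_k,X_k$ depend only on $t,\zeta$ and the $\xi_j,\varphi_j$ with $j\ge k$, and $X_k$ does not depend on $\xi'_k$. On $K$,*

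$$\varphi_k=0,\quad y_k=0,\quad \Pi=0,\quad D\xi_k=w_k+R_k,\quad D\zeta=\vec E+\vec\Pi w_{m+1}.\tag{1.8}$$

*There is a smooth map $\Theta(t,\zeta)$ with $r_{m+1}$ components, vanishing on $K$, for which $\Theta_\zeta\vec\Pi$ is invertible.*

*Proof.* Only the last assertion remains. Apply Proposition 1.2(a) to the system of level $m+1$, with $e_{m+1}$ replaced by $P_{m+1}$. Its state consists of $\zeta$ and a sufficiently large finite part of $\pi_{m+1}$. Its inputs are $w_{m+1}$ and one top derivative for each price not represented in $e_{m+1}$, so there are as many inputs as prices. The columns of the resulting invertible matrix that correspond to $w_{m+1}$ are independent. We keep $r_{m+1}$ suitable relations. ∎

## §2. Statement of the regularity theorem and the optimality principle

In both theorems, $g,G,g^0,G^0$ are arbitrary analytic functions, $U$ is an arbitrary compact convex polytope, and the prices are free. By Proposition 1.1, free prices can be chosen arbitrarily close to zero.

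**Theorem 2.1.** *Let the control of a normal extremal of (1.1), (1.2) be locally optimal. Then, after a change on a set of measure zero, it is infinitely differentiable outside a closed countable set. For $r=1$ this is true for every normal extremal.*

The theorem applies to every optimal control in a problem with a free right end and a $C^1$ terminal cost, since the multiplier is then normal. It also applies to bounded optimal controls with a normal multiplier in an unbounded polyhedron: intersect the polyhedron with a large cube.

The *second variation* on $[t',t'']$ is the quadratic form

$$-\int_{t'}^{t''}\bigl(H_{xx}[\delta x,\delta x]+2H_{xu}[\delta u,\delta x]\bigr)dt,\qquad \delta\dot x=f_x\delta x+G\,\delta u.$$

It is defined on the bounded measurable $\delta u$ for which $\delta u(t)$ is parallel to $F(t)$ and $\delta x(t')=\delta x(t'')=0$.

**Theorem 2.2 (optimality principle).** *Let the control of a normal extremal be smooth on an open interval $I$. There is a countable set, closed in $I$, such that the following holds at every other point $\sigma\in I$. Near $\sigma$ the face $F(t)$ is constant, $u(t)$ lies in its relative interior, and the Legendre reduction can be carried out. Moreover, the following conditions are equivalent.*

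(a) *On some interval around $\sigma$, the control is a local minimum in the $L^\infty$ norm with fixed end-points.*

(b) *On some interval around $\sigma$, the second variation is nonnegative.*

(c) *The Legendre reduction is of positive type.*

(d) *On every sufficiently short interval around $\sigma$, the control is the unique minimizer among all admissible controls with the same end-points.*

*If $F(\sigma)$ is a vertex, the reduction is empty and counts as positive.*

Together the theorems show that a locally optimal normal extremal satisfies (c) and (d) outside a closed countable set of times. At these times, variations of order three and higher impose no further condition for the optimality of short arcs.

Some perturbation of the cost is needed. Take the example of Jakubczyk (see [16]): $\dot x_1=u$, $\dot x_2=x_1$, $|u|\le1$, $L=x_2^2+x_1^3$, with zero prices. The extremal $u=0$ satisfies (b) everywhere. But on an interval of length $\ell$, a suitable packet of amplitude $\varepsilon$ has cost $-c\varepsilon^3\ell^4+O(\varepsilon^2\ell^5)$. So (a) fails everywhere.

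The prices do not remove singular arcs of high order. The problem $x^{(k)}=u$, $|u|\le1$, $L=x^2$ keeps a singular arc of order $k$ under all sufficiently small prices. Analyticity cannot be replaced by smoothness in the theorems, since smooth $g^0$ and $G^0$ can cancel any given prices.

## §3. Proof of Theorem 2.1

Let $\Sigma$ be the closed set of times near which $u$ is not equivalent to a smooth function. Suppose $\Sigma$ is uncountable, and apply §1 to a perfect set $K\subset\Sigma\cap(0,a)$. The face $F$ cannot be a vertex, so Proposition 1.4 applies.

We study the extremal between two points $t_1<t_2$ of $K$, with $\ell=t_2-t_1$ small. All constants below are independent of $t_1$ and $t_2$.

**A reference curve.** Define $W(t,\zeta)$ by the condition $\mathcal D\Theta=0$, where

$$\mathcal D=\partial_t+\vec E+\vec\Pi W.$$

By (1.8), $w_{m+1}=W$ on $K$. Hence $\mathcal D$ agrees on $K$ with $D$, and it preserves the smooth functions of $(t,\zeta)$ that vanish on $K$.

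For $k=m,\dots,1$ set successively, with all $\varphi_j=0$ and starting from $w_{m+1}=W$,

$$\xi_k''=w_{k+1},\qquad \xi_k'=X_k,\qquad w_k=\mathcal D\xi_k-R_k.\tag{3.1}$$

This expresses $\xi=(\xi_1,\dots,\xi_m)$ and $w_1$ as smooth functions of $(t,\zeta)$. On $K$ these functions give the true values of $\xi$ and $\bar u$.

Let $\hat\zeta(t)$ be the integral curve of $\mathcal D$ through $(t_1,\zeta(t_1))$, and define $\hat\xi$, $\hat w_{m+1}$ and $\hat u=\hat w_1$ along it by (3.1). Then $\Theta(t,\hat\zeta)=0$. The function $\rho(t)=\Pi(t,\hat\zeta(t))$ and its derivative are $O(\ell^N)$ on $[t_1,t_2]$ for every $N$.

**Adapted coordinates.** From now on $\zeta$ denotes the deviation from $\hat\zeta$, and $w=w_{m+1}-\hat w_{m+1}$. Set $\varphi=0$, $\zeta=0$ in the functions $R_k$ and $y_k$, keeping the same letters, and consider the system

$$\dot\xi_k=w_k+R_k(t,\xi_k,\dots,\xi_m),\qquad k=1,\dots,m.$$

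Take derivatives along this system. For $1\le j\le m$, the functions $y_k^{(k-j)}$ ($k\ge j$) and $w^{(m-j)}$ depend only on $t,\xi_j,\dots,\xi_m$. Their Jacobian in $\xi_j$ is block triangular with identity diagonal blocks. Hence all these functions together form coordinates $q$, which replace $\xi$ and vanish on the reference curve.

In these coordinates the system is $\dot q=Aq+Bv$. It is a collection of chains of integrators, of length $k$ for $y_k$ and of length $m$ for $w$. The new input $v=v(t,q,u)$ is an invertible affine function of $u$, and $v(t,0,\hat u)=0$. By (1.4), its values for $u\in U$ cover a fixed ball around zero when $\ell$ and $q$ are small. If $m=0$, there are no coordinates $q$, and we put $v=w=u-\hat u$.

Let $p$ be the momentum conjugate to $q$. Put $\eta=(p,\zeta)$, $y=(y_1,\dots,y_m)$ and $Z=(q,\eta)$. Up to a function of $t$, the Hamiltonian (1.7) becomes

$$\mathcal H=p(Aq+Bv)-\tfrac12\sum_kQ_k(t,q)[y_k,y_k]+(\Gamma(t)\zeta)w+\rho(t)w+\mathcal R,\tag{3.2}$$

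where $\Gamma=\Pi_\zeta(t,\hat\zeta)$. The remainder $\mathcal R$ belongs to the ideal of smooth functions generated by the products of a component of $\eta$ with a component of $\eta$ or $y$. It does not depend on $u$ if $m\ge1$.

For any admissible control on $[t_1,t_2]$, solve Hamilton's equations from $Z(t_1)=0$. The given extremal is one such solution. All of them satisfy $Z=O(\ell)$ and

$$\begin{gathered}\dot q=Aq+Bv+O(|\eta|+|y|),\qquad \dot p=O(|\eta|+|y|+|\rho|),\\ \dot\zeta=\vec\Pi(t,\hat\zeta)\,w+O(|\eta|+|y|).\end{gathered}\tag{3.3}$$

Let $Y$ be the $L^2$ norm of $y$ on $[t_1,t_2]$. Integration of the chains and Gronwall's inequality give

$$\|w\|_\infty+\|y_m\|_\infty\le C(\ell^m+\sqrt\ell\,Y),\qquad \|\eta\|_\infty\le C(\ell^{m+1}+\sqrt\ell\,Y).\tag{3.4}$$

If $r_{m+1}=0$, then $w$ and $\rho$ are absent, and so is the term $\ell^{m+1}$.

**Action and cost.** Let $\vartheta$ be the sum of $p\,dq$ and the radial primitive of the symplectic form in $\zeta$. The *action* of a solution is

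$$\mathcal A=\int(\vartheta-\mathcal H\,dt)=\int\bigl(p\mathcal H_p+\tfrac12\mathcal H_\zeta\zeta-\mathcal H\bigr)dt.$$

With $I_k=\int Q_k[y_k,y_k]\,dt$ and $I_*=-\int(\Gamma\zeta)w\,dt$, formula (3.2) gives

$$\mathcal A=\tfrac12\Bigl(\sum_{k=1}^mI_k+I_*\Bigr)+\int O\bigl(|\eta|^2+|\eta||y|+|\rho||w|\bigr)dt.\tag{3.5}$$

For a control $u'$ with trajectory $x'$ starting at $x(t_1)$, put

$$\mathcal J(u')=\int_{t_1}^{t_2}L\,dt-\psi(t_2)x'(t_2),$$

where $\psi$ belongs to the given extremal. Along every solution, $L\,dt=\psi\,dx-H\,dt$. This form differs from $\vartheta-\mathcal H\,dt$ by the differential of a smooth function $S(t,Z)$. At fixed time $dS=\psi\,dx-\vartheta$, and $\vartheta$ vanishes at $Z=0$. Therefore

$$\mathcal J(u')-\mathcal J(u)=\mathcal A(u')-\mathcal A(u)+O\bigl(|Z'(t_2)|^2+|Z(t_2)|^2\bigr).\tag{3.6}$$

Put $\mu=2m+1$ for type I and $\mu=2m+2$ for type II.

**Proposition 3.1.** *Let $\ell$ be small. If the type is positive, or if $r=1$, then $u=\hat u$ almost everywhere on $[t_1,t_2]$. For types I and II, the given extremal satisfies*

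$$|\mathcal A(u)|\le C\ell^{\mu+1/2},\qquad |Z(t_2)|^2\le C\ell^{\mu+1}.$$

*Proof.* Since $t_2\in K$, relations (1.8) and (3.1) give

$$p(t_2)=0,\qquad q(t_2)=O(|\zeta(t_2)|).\tag{3.7}$$

First let $m\ge1$. The maximum condition gives $pBv\ge c|pB|$. Put

$$I_0=\int pBv\,dt,\qquad \mathcal E=I_0+Y^2+\ell^{2m+2},$$

omitting the last term if $r_{m+1}=0$.

For a fixed real $\lambda$, let $\Delta$ be the diagonal matrix that multiplies the $j$th derivative in a chain of length $k$ by $k-j+\lambda$. Then $\Delta A-A\Delta=A$ and $\Delta B=(1+\lambda)B$. Along the extremal,

$$\frac d{dt}\bigl(p\Delta q-(t-t_1)\mathcal H\bigr)=p\Delta\mathcal H_p-\mathcal H_q\Delta q-\mathcal H-(t-t_1)\mathcal H_t.$$

The operator on the right preserves the ideal containing $\mathcal R$. By (3.2), the right side equals

$$\lambda\,pBv+\sum_k\bigl(k+\tfrac12+\lambda\bigr)Q_k[y_k,y_k]-(m+1+\lambda)(\Gamma\zeta)w,$$

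up to an error bounded by a constant times

$$|\eta|^2+|\eta||y|+\ell\bigl(|pB|+|y|^2+|\zeta||w|\bigr)+(|\rho|+|\dot\rho|)|w|.$$

By (3.4), $\|\eta\|_\infty$ and $\ell\|w\|_\infty$ are $O(\sqrt{\mathcal E})$. Hence the integral of the error is $O(\sqrt\ell\,\mathcal E)$. By (3.7) the boundary term is $O(\ell\mathcal E)$. We obtain, for each fixed $\lambda$,

$$\lambda I_0+\sum_{k=1}^m\bigl(k+\tfrac12+\lambda\bigr)I_k+(m+1+\lambda)I_*=O(\sqrt\ell\,\mathcal E).\tag{3.8}$$

Subtracting two of these identities and using (3.5), we get

$$I_0+\sum_{k=1}^mI_k+I_*=O(\sqrt\ell\,\mathcal E),\qquad \mathcal A(u)=-\tfrac12I_0+O(\sqrt\ell\,\mathcal E).\tag{3.9}$$

*Positive type, or $r=1$.* For the positive type, $I_*$ is absent and (3.9) gives $\mathcal E\le C\sqrt\ell\,\mathcal E$. Hence $\mathcal E=0$. If $r=1$, then $r_{m+1}=0$, the only nonempty form is $Q_m$, and $|I_m|\ge cY^2$. So (3.8) with $\lambda=0$ and (3.9) again give $\mathcal E=0$. In both cases $y=0$ and $\eta=0$. Then (3.3) gives $q=0$ and $v=0$.

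*Type I.* Take $\lambda=-m-\frac12$ in (3.8). The term $I_m$ disappears, and the nonnegative quantities $I_0,\dots,I_{m-1}$ all have negative coefficients. By (3.4),

$$|I_*|\le C(\ell^{2m+2}+\ell Y^2),\qquad \int|y_m|^2dt\le C(\ell^{2m+1}+\ell^2Y^2).$$

It follows that $\mathcal E=O(\ell^\mu)$ and $I_0=O(\ell^{\mu+1/2})$. The assertions now follow from (3.9), (3.4) and (3.7).

*Type II.* Take $\lambda=-m-1$. Now $I_*$ disappears, and $I_0,\dots,I_m$ are nonnegative with negative coefficients. Again $\mathcal E=O(\ell^\mu)$ and $I_0=O(\ell^{\mu+1/2})$, which bounds the action.

If $m=0$, the type is II and we argue directly. We have $\mathcal H(t_1)=0$ and $\mathcal H_t=O(\ell)$. So $\mathcal H$ and $(\Gamma\zeta)w$ are $O(\ell^2)$, and (3.5) gives $\mathcal A(u)=O(\ell^3)$.

It remains to bound $Z(t_2)$ for type II, with any $m\ge0$. By (3.3) and (3.4),

$$\zeta(t_2)=\vec\Pi\int w\,dt+O(\ell^{m+3/2}),$$

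where $\vec\Pi$ is evaluated at $t_1$. The map $\Theta$ vanishes at time $t_2$ on both the extremal and the reference curve. Hence $\Theta_\zeta\,\zeta(t_2)=O(\ell^{m+2})$, with $\Theta_\zeta$ also evaluated at $t_1$. Since $\Theta_\zeta\vec\Pi$ is invertible, both $\int w\,dt$ and $\zeta(t_2)$ are $O(\ell^{m+3/2})$. Now use (3.7). ∎

**Proposition 3.2.** *For types I and II there are constants $c,\varepsilon_0>0$ and, for small $\ell$, admissible controls $u_\varepsilon$ on $[t_1,t_2]$, depending smoothly on $\varepsilon$, such that*

$$\mathcal A(u_\varepsilon)\le-c\,\varepsilon^2\ell^\mu,\qquad |Z_\varepsilon(t_2)|^2\le C\varepsilon^2\ell^{\mu+1}.$$

*These estimates hold for $\varepsilon=\varepsilon_0$. If $\rho\equiv0$, they hold for all $|\varepsilon|\le\varepsilon_0$.*

*Proof.* We prescribe $v$ as a function of $s=(t-t_1)/\ell$ and recover $u$ from $v=v(t,q,u)$ while solving Hamilton's equations. The resulting control is admissible if $|v|$ is small. Let $q^0$ solve $\dot q^0=Aq^0+Bv$, $q^0(t_1)=0$. Below, $\theta$ is a smooth vector function with compact support in $(0,1)$.

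*Type I.* Put $v=\varepsilon\theta^{(m)}(s)$ in the chains of $y_m$, and $v=0$ in the others. Then $q^0(t_2)=0$. By (3.3), both $\eta$ and $q-q^0$ are $O(\varepsilon\ell^{m+1})$. Thus (3.5) gives

$$\mathcal A=\tfrac12\varepsilon^2\ell^{2m+1}\int_0^1Q_m(t_1,0)[\theta,\theta]\,ds+O(\varepsilon^2\ell^{2m+2}).$$

Choose $\theta$ along a negative direction of $Q_m$.

*Type II.* Put $v=\varepsilon\theta^{(m+1)}(s)$ in the chains of $w$, and $v=0$ in the others. Again $q^0(t_2)=0$ and $\eta=O(\varepsilon\ell^{m+1})$. Using (3.3) once more, we find that

$$q-q^0,\qquad y,\qquad p,\qquad \zeta-\varepsilon\ell^{m+1}\vec\Pi\,\theta(s)$$

are all $O(\varepsilon\ell^{m+2})$. Therefore

$$\mathcal A=-\tfrac12\varepsilon^2\ell^{2m+2}\int_0^1(\Gamma\vec\Pi\theta)\,\theta'\,ds+O(\varepsilon^2\ell^{2m+3}),$$

with $\Gamma\vec\Pi$ evaluated at $t_1$. Up to sign, this is the nonzero skew-symmetric matrix of Poisson brackets of $\Pi$. A suitably oriented plane loop $\theta$ makes the integral positive. ∎

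To use these packets we must restore the end-point at a quadratic cost. The following lemma does this; it is proved at the end of the section.

**Lemma.** *Let $u$ be locally optimal. There are a portion of $K$ and a constant $C$ such that, for all sufficiently close $t_1<t_2$ in this portion and all admissible $u'$ on $[t_1,t_2]$,*

$$\mathcal J(u')-\mathcal J(u)\ge-C|x'(t_2)-x(t_2)|^2.$$

We can now finish the proof of the theorem. Suppose the type is positive, or $r=1$. Choose $t_1$ and $t_2$ close together, with a point of $K$ strictly between them. By Proposition 3.1 the control is smooth near that point, contrary to $K\subset\Sigma$.

Suppose the type is I or II. By (3.6) and Propositions 3.1 and 3.2,

$$\mathcal J(u_{\varepsilon_0})-\mathcal J(u)\le-c\,\varepsilon_0^2\ell^\mu+O(\ell^{\mu+1/2}).$$

The Lemma bounds the same difference from below by $-C\ell^{\mu+1}$. For small $\ell$ this is a contradiction. Hence $\Sigma$ is countable. ∎

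*Proof of the Lemma.* Choose $t_3<t_4$ so that $K$ has points both in $(t_3,t_4)$ and to the left of $t_3$. Let $\theta\in C_c^\infty(t_3,t_4)$, and let $b$ be measurable with $u\pm b\in U$. Define an admissible control on $[t_3,t_4]$ by

$$u^\varepsilon(s+\varepsilon\theta(s))=u(s)+\varepsilon b(s).$$

Several such variations can be combined by adding the terms $\varepsilon_i\theta_i$ and the terms $\varepsilon_ib_i$. Taking $s$ as time, we see that the end-point and the cost are smooth functions of the parameters and of the state at $t_3$. The controls tend to $u$ in $L^1$ as the parameters tend to zero.

We claim that the resulting first variations of $x(t_4)$ span the state space. If not, some nonzero solution of $\dot\chi=-\chi f_x$ satisfies

$$\int\chi Gb\,dt=0,\qquad \int\chi(\dot\theta f+\theta f_t)\,dt=0$$

for all $b$ and $\theta$. By the second identity, $\chi Gu$ agrees almost everywhere with a continuous function $\kappa(t)$. By the first, for almost every $t$ the linear function $\chi(t)G(t)$ equals $\kappa(t)$ on the whole of the smallest face containing $u(t)$.

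Fix $t\in K\cap(t_3,t_4)$. Consider the faces that occur in this way on a set of positive measure in every neighborhood of $t$. By continuity, $\chi(t)G(t)$ equals $\kappa(t)$ on all of them. Their affine hull contains $\bar u(t)$, which is a limit of mean values of $u$. By (1.4) this hull is $\mathbf R^r$. Thus $\chi G=0$ on a portion, contrary to Proposition 1.3. The claim follows.

By the implicit function theorem, every state near $x(t_3)$ can be steered to $x(t_4)$ by a control of this family, at a cost that is a smooth function of the state. The quantity $\int L\,dt-\psi(t_4)x^\varepsilon(t_4)$ has zero derivative in the parameters, because $H_ub=0$ and $dH/dt=H_t$. Hence the differential of the steering cost is $-\psi(t_3)$.

Take a portion to the left of $t_3$, and use the control $u$ on $[t_2,t_3]$. Then a displacement $\delta x$ at $t_2$ can be corrected at an additional cost $-\psi(t_2)\delta x+O(|\delta x|^2)$, uniformly in $t_2$. Local optimality gives the Lemma. ∎

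**Remark.** Optimality was used only to exclude types I and II. Proposition 3.1 itself holds for every extremal: between two points of $K$ it cannot gain the order $\ell^\mu$ that a packet gains.

## §4. Proof of Theorem 2.2

Consider the open set of points of $I$ near which the first assertions of the theorem hold, and conditions (a)–(d) either all hold or all fail. If its complement is uncountable, it contains a perfect set $K$. We apply §1 to $K$ and obtain a contradiction by finding a point $\sigma\in K$ in this open set.

If $F$ is a vertex, then (b) and (c) are trivial, and (d) follows from the last step of the proof below, with $u''=u$. So let $\dim F>0$.

Since $u$ is continuous, $u=\bar u$ on $K$. By (1.4), $u(t)$ is in the relative interior of $F$ on an interval around $\sigma\in K$. On this interval $F(t)=F$ and, in the localized problem, $H_u=0$. The differentiations that gave (1.8) now give the same relations on the whole interval.

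We may therefore take the extremal itself as the reference curve in §3, with any $t_1$ near $\sigma$. Then $\rho\equiv0$, $Z\equiv0$ on the extremal, and $\mathcal A(u)=0$. Formulas (3.2)–(3.6) and Proposition 3.2 remain valid.

**Types I and II.** Take any interval near $\sigma$, and points $t_1<t_2<t_3<t_4$ in it, with $t_3,t_4$ fixed and $\ell$ small. Differentiate the family of Proposition 3.2 at $\varepsilon=0$, and use (3.6). We obtain a perturbation $\delta u$ on $[t_1,t_2]$ for which the integral defining the second variation is at most $-c\ell^\mu$, while $|\delta x(t_2)|^2\le C\ell^{\mu+1}$.

The linearization of the localized system is controllable on $[t_3,t_4]$, by the last assertion of Proposition 1.3 applied to this interval. So we can bring $\delta x$ back to zero there, changing the integral by $O(\ell^{\mu+1})$. Thus (b) fails.

By controllability and the implicit function theorem, this perturbation is tangent to a smooth curve in $L^\infty$ of admissible controls with fixed end-points. The cost has a strict local maximum along this curve. So (a) and (d) fail too, as does (c).

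**Positive type.** We first show that $\sigma\in K$ can be chosen so that the map $Z\mapsto(x,\eta)$ is an immersion at $(\sigma,0)$.

Suppose this is not so. By Cramer's rule, on a portion where its rank is constant, there is a smooth field $e(t)$ of tangent vectors along the extremal which is nonzero on $K$ and satisfies

$$\delta\eta\equiv0,\qquad \delta x=0\ \text{ on }K.\tag{4.1}$$

For any field satisfying (4.1), let $\nabla e$ be the residual of $e$ in Hamilton's equations, linearized with the control held fixed. Its $x$-component is $\delta\dot x-f_x\delta x$, which vanishes on $K$. The subspace $\delta x=0$ is Lagrangian, so the symplectic product of $e$ and $\nabla e$ vanishes on $K$. By (3.2) this product is $\pm\sum Q_k[\delta y_k,\delta y_k]$. Hence $\delta y=0$ on $K$.

It follows that, on $K$, the vector $\nabla e$ has zero $\eta$-component and has $q$-component

$$\delta\dot q-(A+Bv_q)\,\delta q.$$

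The field with this $q$-component and with $\delta\eta\equiv0$ again satisfies (4.1). Induction along the chains now shows that every component of $\delta q$ vanishes on $K$. This is a contradiction, and we fix $\sigma$ as claimed.

Let $[t_1,t_2]$ be a short interval near $\sigma$, and let $u''$ be any control on it with values in $F$. By (3.4) and (3.5), $\|\eta\|_\infty\le C\sqrt\ell\,Y$ and $\mathcal A(u'')\ge cY^2$. The immersion property gives

$$|Z''(t_2)|\le C\bigl(|x''(t_2)-x(t_2)|+\sqrt\ell\,Y\bigr).$$

So (3.6) yields, with a smaller $c>0$,

$$\mathcal J(u'')-\mathcal J(u)\ge cY^2-C|x''(t_2)-x(t_2)|^2.\tag{4.2}$$

As before, $Y=0$ only if $u''=u$. Inequality (4.2) is also valid in the original state coordinates, since the return to them changes its left side by $O(|x''(t_2)-x(t_2)|^2)$. Taking $u''=u+\varepsilon\,\delta u$ with $\delta x(t_2)=0$, and letting $\varepsilon\to0$, we get (b).

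Finally, let $u'$ be a control with values in the original polytope $U$ and with the same end-points as $u$. Let $u''(t)$ be the point of $F$ nearest to $u'(t)$, and put $d=\int|u'-u''|\,dt$. Since $U$ is a polytope and $F$ is the maximizing face,

$$H_u(\sigma)(u'-u'')\le-c|u'-u''|.$$

The gradient of $\mathcal J$ at any admissible control is $-H_u(t)+O(\ell)$. Hence, if the interval is close enough to $\sigma$,

$$\mathcal J(u')-\mathcal J(u'')\ge\tfrac12cd,\qquad |x''(t_2)-x(t_2)|\le Cd.$$

Add (4.2) and use $d=O(\ell)$. The cost of $u'$ then exceeds that of $u$ by at least $c'(Y^2+d)$ with $c'>0$. This proves (d), and hence (a). ∎

**Remark.** Suppose $\dim F=1$, and linearize Hamilton's equations for (1.7) along the arc. Then $\delta u$ first appears in the derivative of order $2m$ of $\delta H_u$, with coefficient $(-1)^{m-1}Q_m$. So condition (c) is the strict form of the generalized Legendre condition of [1], [2], [4]. On a larger face, different directions may have different orders, and the forms $Q_1,\dots,Q_m$ test them in succession.

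## Bibliography

1. A. A. Agrachev and R. V. Gamkrelidze, *A second order optimality principle for a time-optimal problem*, Math. USSR Sb. **29** (1976), 547–576.
2. H. J. Kelley, R. E. Kopp and H. G. Moyer, *Singular extremals*, Topics in Optimization, Academic Press, New York, 1967, pp. 63–101.
3. B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control **4** (1966), 716–731.
4. A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim. **15** (1977), 256–293.
5. H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana **2** (1986), 307–317.
6. F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré C **36** (2019); arXiv:1705.10055.
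7. F. Boarotto, Y. Chitour and M. Sigalotti, *Fuller singularities for generic control-affine systems with an even number of controls*, SIAM J. Control Optim. **58** (2020); arXiv:1909.01061.
8. Y. Chitour, F. Jean and E. Trélat, *Singular trajectories of control-affine systems*, SIAM J. Control Optim. **47** (2008), 1078–1095.
9. M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, arXiv:1107.0161.
10. F. Chittaro and G. Stefani, *Minimum-time strong optimality of a singular arc: the multi-input non involutive case*, arXiv:1404.7336.
11. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.
12. S. N. Singh, *A modified algorithm for invertibility in nonlinear systems*, IEEE Trans. Automat. Control **26** (1981), 595–598.
13. P. A. M. Dirac, *Generalized Hamiltonian dynamics*, Canad. J. Math. **2** (1950), 129–148.
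14. S. I. Pohozaev, *Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$*, Soviet Math. Dokl. **6** (1965), 1408–1411.
15. T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan **18** (1966), 398–404.
16. H. J. Sussmann, *Lie brackets and local controllability: a sufficient condition for scalar-input systems*, SIAM J. Control Optim. **21** (1983), 686–713.
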